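# Quasinormality for geometric constraints: how many bases are needed to detect error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ye and Zhang proved that a constraint $F(x)\in\Lambda\subseteq\mathbb R^m$ has a local error bound if it is quasinormal with respect to an orthonormal basis of $\mathbb R^m$. The outcome of this test depends on the basis. We ask how many bases, fixed in advance, are needed to detect every local error bound. For systems of $m$ continuously differentiable equalities and inequalities, we show that the answer is exactly $\lfloor m^2/4\rfloor+1$. If the numbers of equalities and inequalities are prescribed, then $m^2/8-O(m)$ bases are still necessary. If at least half of the constraints are equalities, the number is $(1/4-o(1))m^2$. The lower bounds use only quadratic maps and also hold for directional quasinormality. For Lipschitz equality systems with $m\ge2$, no countable family of bases suffices. For the cone of negative semidefinite matrices of order at least two, even the family of all bases does not.

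**Key Words.** geometric constraints, quasinormality, error bound, metric subregularity, orthonormal basis, lower bound.

**2020 Mathematics Subject Classification.** 90C30, 90C31, 49J53, 14M15.

## 1 Introduction

Throughout, $\mathbb X$ is a real Banach space, and a *basis* of $\mathbb R^m$ means an orthonormal basis. We consider the geometric constraint
$$F(x)\in\Lambda, \tag{1.1}$$
where $\Lambda\subseteq\mathbb R^m$ is closed and $F:\mathbb X\to\mathbb R^m$ is Lipschitz near a point $x^*$ of the feasible set $\mathcal X$. A *local error bound* holds at $x^*$ if, for some $\kappa>0$,
$$\operatorname{dist}_{\mathcal X}(x)\le\kappa\operatorname{dist}_\Lambda(F(x))\quad\text{for all }x\text{ near }x^*. \tag{1.2}$$

Let $\mathcal E=\{e_1,\dots,e_m\}$ be a basis. Following Guo, Ye and Zhang [10, Definition 4.2], with no abstract set constraint, we call $x^*$ *quasinormal in* $\mathcal E$ if no $\eta\ne0$ has both of the following properties. First,
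$$0\in\sum_{i=1}^m\partial^a\big(\langle\eta,e_i\rangle\langle F,e_i\rangle\big)(x^*). \tag{1.3}$$
Second, there are $(x^k,y^k,\eta^k)\to(x^*,F(x^*),\eta)$ with $y^k\in\Lambda$, $\eta^k\in\mathcal N_\Lambda(y^k)$ and
$$\langle\eta,e_i\rangle\ne0\ \Longrightarrow\ \langle\eta,e_i\rangle\langle F(x^k)-y^k,e_i\rangle>0. \tag{1.4}$$
Here $\partial^a$ is the approximate subdifferential and $\mathcal N_\Lambda$ is the limiting normal cone. If $F$ is $C^1$, then (1.3) reads $\nabla F(x^*)^*\eta=0$.

Nonlinear programs with $p$ equalities and $q$ inequalities correspond to
$$\Lambda_{p,q}:=\{0\}^p\times\mathbb R^q_-,\qquad p+q=m.$$
For these programs and the standard basis, quasinormality goes back to Hestenes [11] and was developed by Bertsekas and Ozdaglar [5]. Minchenko and Tarakanov [15] showed that it implies (1.2) for sufficiently smooth programs, and that the converse fails. The implication for (1.1) in any basis is [10, Theorem 5.1]. The same paper points out that the underlying Fritz John theorem depends on the basis.

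Later work reduced the gap between quasinormality and (1.2) by changing the condition. Bai, Ye and Zhang [2] and Benko, Červinka and Hoheisel [4] introduced directional quasinormality, which still refers to a basis, and [2] also gives a basis-free sufficient condition. For programs whose constraints have locally Lipschitz derivatives, Andreani, Haeser, Prado and Secchin [1] proved that a relaxed quasinormality condition is equivalent to (1.2). We know of no earlier estimate of the extent of the dependence on the basis.

Our purpose is to find how far [10, Theorem 5.1] can be taken by applying it in several bases. Call a family of bases *complete for* $\Lambda$ if every $C^1$ system (1.1) with a local error bound at $x^*$ is quasinormal there in some member of the family. Let $\nu(\Lambda)$ be the least size of a complete family, and write $\nu(p,q):=\nu(\Lambda_{p,q})$. We prove the following.

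- (a) $\nu(\Lambda)\le\lfloor m^2/4\rfloor+1$ for every convex polyhedron $\Lambda\subseteq\mathbb R^m$.
- (b) $\nu(p,q)\ge pq+1$. Hence $\nu(p,q)=\lfloor m^2/4\rfloor+1$ whenever $|p-q|\le1$.
- (c) $\nu(p,q)=(1/4-o(1))m^2$ as $m\to\infty$, uniformly for $p\ge q$. This includes pure equality systems.
- (d) $\nu(p,q)\ge m^2/8-O(m)$ for $p\le q$. This includes pure inequality systems.

By (a), each system constructed for (b)–(d) is quasinormal in some basis. The lower bounds therefore measure the dependence on the basis alone.

The main difficulty lies in (c). For $q=0$ we need one real subspace of dimension $\lfloor m/2\rfloor$ that meets, for each given basis, a coordinate subspace of complementary dimension. Over $\mathbb C$, any $r(m-r)$ such incidence conditions on an $r$-plane can be satisfied. This count is familiar from lossless rank condensers [9]. Over $\mathbb R$, such Schubert problems may have no solution [8]. The doubling of Schubert problems [14, Proposition 7.1] guarantees a real solution for $m^2/16$ conditions when $4\mid m$. To gain the remaining factor of four, we use the freedom to choose a coordinate subspace in each basis. A random subspace nearly satisfies a great many incidence conditions. We select one per basis so that their gradients are well conditioned, and then correct the subspace.

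Section 2 collects the results that we quote. Sections 3–6 prove (a)–(d) in that order. Section 7 treats nonsmooth and semidefinite constraints.

## 2 Preliminaries

The standard unit vectors are $f_1,f_2,\dots$, and $y_i$ is the $i$th standard coordinate of $y$. We write $y^+$ for the componentwise positive part. For a matrix $H$, the $i$th column is $H_i$, and $H_I$ is the submatrix with columns in $I$. Its spectral norm, Frobenius norm and least singular value are $\|H\|$, $\|H\|_F$ and $\sigma_{\min}(H)$. A *Gaussian matrix* has independent standard normal entries.

**Definition 2.1** Vectors $v,\eta$ are $\mathcal E$-*disjoint* if $\langle v,e_i\rangle\langle\eta,e_i\rangle=0$ for all $i$. A subspace $W$ is *degenerate for* $\mathcal E$ if there are nonzero $\mathcal E$-disjoint vectors $v\in W$ and $\eta\in W^\perp$.

**Proposition 2.1** [12] *If $P=\{y\mid Cy\le d\}$ is nonempty, there is $c>0$ such that $\operatorname{dist}_P(y)\le c\|(Cy-d)^+\|$ for all $y$.*

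**Proposition 2.2** [17, Theorem 2] *Let $v^1,\dots,v^m\in\mathbb R^p$ satisfy $\sum_i v^i(v^i)^T=I$, and let $0<\epsilon<1$. Then some $\lfloor\epsilon^2p\rfloor$ of these vectors are the columns of a matrix $T$ with $\sigma_{\min}(T)^2\ge(1-\epsilon)^2p/m$.*

**Proposition 2.3** [6, Theorem II.13] *A Gaussian matrix with at most $m$ rows and at most $m$ columns has norm greater than $3\sqrt m$ with probability at most $e^{-m/2}$.*

**Proposition 2.4 (Topological Radon theorem)** [3] *Let $\Delta=\{\alpha\in\mathbb R^r_+\mid\sum_i\alpha_i=1\}$ and $r\ge n+2$. Every continuous map $\Delta\to\mathbb R^n$ takes the same value at two points with disjoint supports.*

## 3 Complete families for polyhedral constraints

When an error bound holds, failure of quasinormality forces an algebraic relation between the basis and the range of the derivative.

**Lemma 3.1** *Let $\Lambda$ be a convex polyhedron, let $F$ be $C^1$ near $x^*$, and put $L=\nabla F(x^*)\mathbb X$. Suppose that (1.2) holds and $x^*$ is not quasinormal in $\mathcal E$. Then $L+\operatorname{span}(P-P)$ is degenerate for $\mathcal E$ for some face $P$ of $\Lambda$.*

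**Proof.** Take $\eta\ne0$ and sequences as in (1.3)–(1.4). Then $\eta\perp L$. A polyhedron has finitely many normal cones, all closed, so we may assume that $\eta\in\mathcal N_\Lambda(y^k)$ for all $k$. Thus every $y^k$ lies in the face $P$ on which $\langle\eta,\cdot\rangle$ is maximal. Put $W=L+\operatorname{span}(P-P)$, so that $\eta\in W^\perp$.

By (1.4), $t_k:=\|F(x^k)-y^k\|>0$. Passing to a subsequence, let $(F(x^k)-y^k)/t_k\to v$. By (1.2), there are feasible points $\bar x^k$ with $\|x^k-\bar x^k\|\le2\kappa t_k$. Since $F$ is $C^1$,
$$F(x^k)-y^k=\nabla F(x^*)(x^k-\bar x^k)+\big(F(\bar x^k)-y^k\big)+o(t_k). \tag{3.1}$$
Taking the inner product with $\eta$ gives
$$0<\langle\eta,F(x^k)-y^k\rangle=\langle\eta,F(\bar x^k)-y^k\rangle+o(t_k).$$
The inner product on the right is nonpositive, so both inner products are $o(t_k)$.

For the left one this means $\langle\eta,v\rangle=0$. Each product $\langle\eta,e_i\rangle\langle v,e_i\rangle$ is nonnegative by (1.4), so $v$ and $\eta$ are $\mathcal E$-disjoint.

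For the right one, Proposition 2.1 and $F(\bar x^k)\in\Lambda$ give $\operatorname{dist}_P(F(\bar x^k))=o(t_k)$. Dividing (3.1) by $t_k$ now shows that the unit vector $v$ belongs to $W$. ■

We identify ordered bases with elements of the orthogonal group $O(m)$, equipped with Haar measure.

**Theorem 3.1** *Let $\Lambda\subseteq\mathbb R^m$ be a convex polyhedron and let $N=\lfloor m^2/4\rfloor+1$. Almost every $N$-tuple of bases is complete for $\Lambda$.*

**Proof.** We first show that a fixed subspace $W$ is degenerate only for a null set of bases. We may assume $0<s:=\dim W<m$. In the coordinates of a random basis, $W$ is distributed as the range of a Gaussian $m\times s$ matrix. Almost surely, any $s$ rows of that matrix are independent. Then nonzero vectors of $W$ have at least $m-s+1$ nonzero coordinates, and those of $W^\perp$ have at least $s+1$. Two such vectors cannot be disjoint.

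Let $d=\dim O(m)$. For $0\le r\le m$, let $\Sigma_r$ consist of the tuples $(L,\mathcal E^1,\dots,\mathcal E^N)$ such that $L$ is an $r$-dimensional subspace and, for each $j$, one of the finitely many spaces $L+\operatorname{span}(P-P)$ is degenerate for $\mathcal E^j$. This set is semialgebraic. Its fiber over each $L$ is a product of $N$ semialgebraic null subsets of $O(m)$. The dimension formula for fibers [7, Chapter 4, §1] gives
$$\dim\Sigma_r\le r(m-r)+N(d-1)<Nd.$$
Hence the projection of $\Sigma_r$ to $O(m)^N$ is a null set. By Lemma 3.1, every tuple outside these $m+1$ projections is complete. ■

## 4 The exact number of bases for nonlinear programs

In sections 4–6, $\Lambda=\Lambda_{p,q}$. All three lower bounds use the following construction. For $Z\subseteq\{p+1,\dots,m\}$, let
$$K_Z:=\Lambda+\operatorname{span}\{f_j\mid j\in Z\}$$
be the cone obtained by dropping the inequalities indexed by $Z$.

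**Lemma 4.1** *Let $M\ne\{0\}$ be a Euclidean space. Let $A:M\to\mathbb R^m$ be linear, and suppose that $Au\in K_Z$ only for $u=0$. For $u\in M$, a linear map $S:M\to\mathbb R^m$ and $z\in\mathbb R^Z$, define*
$$F(u,S,z):=(A+S)u-\sum_{j\in Z}z_j^2f_j. \tag{4.1}$$

*(i) The system $F\in\Lambda$ has a local error bound at the origin.*

*(ii) Let $\eta\ne0$ satisfy $A^*\eta=0$ and $\eta_i\ge0$ for $i>p$. Let $u\ne0$ and $v$ be such that $w:=Au-v$ belongs to $K_Z$ and $w_i\eta_i=0$ for all $i$. If $v$ and $\eta$ are $\mathcal E$-disjoint, then the origin is not quasinormal in $\mathcal E$.*

**Proof.** (i) By compactness of the unit sphere, $\operatorname{dist}_{K_Z}(Au)\ge2c\|u\|$ for some $c>0$. For $\|S\|\le c$ we get
$$\operatorname{dist}_\Lambda(F(u,S,z))\ge\operatorname{dist}_{K_Z}((A+S)u)\ge c\|u\|.$$
The point $(0,S,z)$ is feasible, which proves (i).

(ii) We have $\nabla F(0)^*\eta=0$. For $\epsilon>0$, put
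$$S^\epsilon=\epsilon\frac{\langle u,\cdot\rangle}{\|u\|^2}\eta,\qquad z^\epsilon_j=\sqrt{\epsilon w_j^+},\qquad x^\epsilon=(\epsilon u,S^\epsilon,z^\epsilon),\qquad y^\epsilon=\epsilon(w-w^+).$$
Then $y^\epsilon\in\Lambda$ and $\langle\eta,y^\epsilon\rangle=0$, so $\eta\in\mathcal N_\Lambda(y^\epsilon)$. Since $w^+$ is supported in $Z$,
$$F(x^\epsilon)-y^\epsilon=\epsilon v+\epsilon^2\eta.$$
If $\langle\eta,e_i\rangle\ne0$, then $\langle v,e_i\rangle=0$, and the product in (1.4) equals $\epsilon^2\langle\eta,e_i\rangle^2>0$. Finally, $(x^\epsilon,y^\epsilon)\to0$ as $\epsilon\downarrow0$. ■

Let $\pi:\mathbb R^m\to\mathbb R^p$ be the projection onto the first $p$ coordinates. We say that a subspace $M\subseteq\mathbb R^p$ *obstructs* $\mathcal E$ if there are $\mathcal E$-disjoint vectors $v,\eta$ with
$$0\ne\pi v\in M,\qquad 0\ne\eta\in M^\perp\times\{0\}.$$
The next lemma shows that each inequality can defeat $\dim M$ arbitrary bases, in addition to those obstructed by $M$.

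**Lemma 4.2** *Let $M\subseteq\mathbb R^p$ have dimension $r\ge1$, and let $rq$ bases be given. There is a system (4.1), with a local error bound at the origin, that is quasinormal neither in a given basis nor in a basis obstructed by $M$.*

**Proof.** Take $Z=\{p+1,\dots,m\}$, so that $K_Z=\ker\pi$. Put
$$Au=\big(u,(\langle a^j,u\rangle)_{j\in Z}\big),\qquad u\in M,$$
where the vectors $a^j\in M$ will be chosen below. The hypothesis of Lemma 4.1 holds for any choice. Part (ii) of that lemma, with $u=\pi v$, covers every basis obstructed by $M$.

Let $U=M^\perp\times\{0\}$, so that $U^\perp=\pi^{-1}(M)$. For each given basis, choose $J\subseteq\{1,\dots,m\}$ such that
$$\lambda\mapsto(\langle\lambda,e_l\rangle)_{l\in J}\quad\text{is a bijection from }U\text{ to }\mathbb R^J. \tag{4.2}$$
Then $\mathbb R^m=U^\perp\oplus\operatorname{span}\{e_l\mid l\in J\}$. For $i\notin J$, let $v^i$ be the component of $e_i$ in $U^\perp$ in this decomposition. These vectors span $U^\perp$, so the vectors $\pi v^i$ span $M$.

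Assign $r$ of the given bases to each $j\in Z$. From these $r$ bases, successively select one vector $v^i$ each, keeping their images under $\pi$ linearly independent. Define $a^j\in M$ by the $r$ equations
$$\langle a^j,\pi v\rangle=v_j\quad\text{for the selected vectors }v. \tag{4.3}$$

Consider a basis assigned to $j$, with selected vector $v=v^i$. By (4.2), there is $\lambda\in U$ such that
$$\eta:=f_j-(a^j,0)+\lambda$$
is orthogonal to $e_l$ for all $l\in J$. By (4.3), $\eta\perp v$, and therefore $\eta\perp e_i$. Since $v\in\operatorname{span}\{e_l\mid l\in J\cup\{i\}\}$, the vectors $v$ and $\eta$ are $\mathcal E$-disjoint.

Moreover, $A^*\eta=0$, and $\eta_j=1$ is the only nonzero one among the last $q$ coordinates of $\eta$. With $u=\pi v\ne0$, the vector $Au-v$ vanishes in the coordinates $1,\dots,p$ and $j$. Hence Lemma 4.1(ii) applies. ■

**Theorem 4.1** *We have $\nu(p,q)\ge pq+1$. In particular, $\nu(p,q)=\lfloor m^2/4\rfloor+1$ if $|p-q|\le1$. The least size of a family that is complete for all $\Lambda_{p,q}$ with $p+q=m$ is exactly $\lfloor m^2/4\rfloor+1$.*

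**Proof.** The lower bound is trivial if $pq=0$. Otherwise apply Lemma 4.2 with $M=\mathbb R^p$. If $|p-q|\le1$, then $pq=\lfloor m^2/4\rfloor$. By Theorem 3.1, almost every tuple of $\lfloor m^2/4\rfloor+1$ bases is complete for all $m+1$ cones simultaneously. ■

**Remark 4.1** The lower bounds of sections 4–6 also hold for directional quasinormality [2], [4, Definition 3.4]. For our systems, that condition tests only sequences with $x^k/\|x^k\|\to d$ and $y^k/\|x^k\|\to\nabla F(0)d$ for a unit vector $d$. Add a scalar variable on which $F$ does not depend, and give it the value $\epsilon^{1/4}$ in the proof of Lemma 4.1. Since $x^\epsilon=O(\sqrt\epsilon)$ and $y^\epsilon=O(\epsilon)$, both requirements hold with $d$ the direction of the new variable.

## 5 Systems with a majority of equalities

The bound $pq+1$ says little when $q$ is small. In that case $M$ itself must obstruct most of the bases. We obtain such a subspace from a result on matrices.

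**Theorem 5.1** *For each $\theta\in(0,1/20)$, the following holds for all sufficiently large $m$. Let $\rho,n,p,N$ be integers with*
$$\rho,n\ge2\theta m,\qquad \rho+n\le p\le m,\qquad 1\le N\le(\rho-\theta m)(n-\theta m).$$
*Let $T^1,\dots,T^N\in\mathbb R^{p\times(\rho+n)}$ have all their singular values in $[\theta,1]$. Then there is $G\in\mathbb R^{\rho\times p}$ of rank $\rho$ such that each $GT^j$ has $\rho$ linearly dependent columns.*

Throughout this section $k:=100$. We first find near dependences in the fixed dimension $k+1$, by a second moment argument of the kind used for random number partitioning [13].

**Lemma 5.1** *Fix $\theta,R>0$, and let $m$ be sufficiently large in terms of $\theta$ and $R$. Let $y\in\mathbb R^{k+1}$. Let $z^i$ be at least $\theta m/2$ independent normal vectors in $\mathbb R^{k+1}$, each with covariance $\theta^2I$ and with mean of norm at most $R$. With probability at least $1-m^{-5}$, there is a set $J$ of $k$ indices such that the matrix $z^J$ with columns $z^i$, $i\in J$, satisfies*
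$$\sigma_{\min}(z^J)\ge3/4,\qquad \operatorname{dist}_{\operatorname{range}z^J}(y)\le m^{-50}\|y\|.$$

**Proof.** After an orthogonal change of coordinates, $y$ is a multiple of $(\mathbf 1,0)\in\mathbb R^k\times\mathbb R$, where $\mathbf 1=(1,\dots,1)$. Consider the disjoint boxes
$$\Pi_l=\Big(f_l+\big[-\tfrac1{4k},\tfrac1{4k}\big]^k\Big)\times[-1,1],\qquad l=1,\dots,k.$$
On these boxes, the densities of the $z^i$ have a positive lower bound depending only on $\theta$ and $R$. Hence, for some $c=c(\theta,R)>0$, we may generate the $z^i$ independently as follows. For each $l$, with probability $c$, the vector receives the label $l$ and is drawn uniformly from $\Pi_l$. With the remaining probability it receives no label and is drawn from the residual distribution.

Put $\ell=\lceil\sqrt m\rceil$. By Chernoff's bound, every label occurs at least $c\theta m/4$ times, except with probability exponentially small in $m$. Condition on such labels. For large $m$ we can form $\lceil m^{1/3}\rceil$ disjoint groups, each containing $\ell$ vectors of every label.

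Within one group, write $z^i=(x^i,t_i)$ and condition on the $x^i$. The $t_i$ are independent and uniform on $[-1,1]$. There are $\ell^k$ tuples $J=(i_1,\dots,i_k)$ in which $i_l$ has label $l$. For each of them, the matrix $X=(x^{i_1},\dots,x^{i_k})$ differs from $I$ by at most $1/4$, both in the spectral norm and in the maximum row sum norm. Thus $\sigma_{\min}(z^J)\ge3/4$, and the entries of $\gamma=X^{-1}\mathbf 1$ lie in $[2/3,4/3]$. Also
$$\sum_l\gamma_lz^{i_l}=(\mathbf 1,\tau_J),\qquad \tau_J:=\sum_l\gamma_lt_{i_l}.$$
Let $\epsilon=\ell^{-k}\le m^{-50}$. It suffices that one of the events $E_J=\{|\tau_J|\le\epsilon\}$ occurs.

The density of $\tau_J$ is even, log-concave and supported in $[-2k,2k]$. Hence $\mathbb P(E_J)\ge\epsilon/(2k)$. Given all but one of the variables in $\tau_J$, the probability of $E_J$ is at most $2\epsilon$. If $J\ne J'$, each tuple has an index outside the other, so $\mathbb P(E_J\cap E_{J'})\le4\epsilon^2$. The number $Y$ of events that occur therefore satisfies $\mathbb EY\ge1/(2k)$ and $\mathbb EY^2\le6$. By the Cauchy–Schwarz inequality,
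$$\mathbb P(Y>0)\ge\frac1{24k^2}.$$
The groups are independent, so they all fail with probability at most $\exp(-m^{1/3}/(24k^2))$. ■

Now partition the $\rho+n$ column indices into sets $\mathcal A,\mathcal B,\mathcal C$ with $|\mathcal A|=\rho-k$ and $|\mathcal C|=\lfloor\theta m\rfloor$. For large $m$,
$$N\le|\mathcal A||\mathcal B|\le m^2. \tag{5.1}$$
The next proof isolates an independent Gaussian perturbation and estimates distances to spans of columns, as in smoothed analysis [16]. Implied constants depend only on $\theta$.

**Lemma 5.2** *Let $T$ be one of the matrices in Theorem 5.1, let $G$ be Gaussian, and put $H=GT$. With probability $1-O(m^{-5/2})$, we have $\|H\|\le3\sqrt m$, and for every $(a,b)\in\mathcal A\times\mathcal B$ there is $J\subseteq\mathcal C$, $|J|=k$, such that $Q=H_{\mathcal A\cup J}$ is invertible and*
$$\|Q^{-1}\|\le m^{11},\qquad |(Q^{-1}H_b)_a|\le m^{-44}. \tag{5.2}$$

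**Proof.** The rows of $H$ are independent, centered and normal with covariance $T^TT$, whose eigenvalues lie in $[\theta^2,1]$. We may therefore assume that
$$H=H'+\theta\Xi,\qquad H'=\Xi'(T^TT-\theta^2I)^{1/2},$$
where $\Xi$ and $\Xi'$ are independent Gaussian matrices. By Proposition 2.3, both $\|H\|$ and $\|H'\|$ are at most $3\sqrt m$, except with probability at most $2e^{-m/2}$.

If a unit vector $\xi$ is determined by $H'$ and the columns of $\Xi$ other than $\Xi_a$, then
$$\mathbb P(|\langle\xi,H_a\rangle|\le t)\le t/\theta. \tag{5.3}$$
For each $a\in\mathcal A$, apply this with $t=m^{-7/2}$ and with $\xi$ orthogonal to the other columns of $H_{\mathcal A}$. Except with probability $O(m^{-5/2})$, we obtain
$$\|H_{\mathcal A}\alpha\|\ge m^{-7/2}\|\alpha\|_\infty\ge m^{-4}\|\alpha\|\quad\text{for all }\alpha. \tag{5.4}$$

Fix $(a,b)$. Condition on $H'$, with $\|H'\|\le3\sqrt m$, and on the columns of $\Xi$ indexed by $(\mathcal A\setminus\{a\})\cup\{b\}$. Let $P$ be the orthogonal projector onto $W=(\operatorname{range}H_{\mathcal A\setminus\{a\}})^\perp$. Almost surely $\dim W=k+1$, so
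$$\sum_i\|PH'_i\|^2\le9(k+1)m.$$
With $R^2=36(k+1)/\theta$, at most $\theta m/4$ indices have $\|PH'_i\|>R$. Thus at least $\theta m/2$ indices $i\in\mathcal C$ have $\|PH'_i\|\le R$.

Apply Lemma 5.1 in $W$ to the corresponding vectors $z^i=PH_i$ and to $y=PH_b$. When a suitable $J$ exists, take the first one in a fixed order. Let $\xi\in W$ be a unit vector orthogonal to the columns of $PH_J$. Then
$$\sigma_{\min}(PH_J)\ge3/4,\qquad|\langle\xi,H_b\rangle|\le m^{-50}\|H\|. \tag{5.5}$$
Neither $J$ nor $\xi$ depends on $\Xi_a$. By (5.3), we also have $|\langle\xi,H_a\rangle|\ge m^{-5}$, except with probability at most $m^{-5}/\theta$. Summed over all pairs $(a,b)$, these exceptions and those of Lemma 5.1 have probability $O(m^{-3})$.

Suppose that no exception occurs, and let
$$w=H_{\mathcal A\setminus\{a\}}\alpha+H_J\gamma+\tau H_a.$$
Then $\tau=\langle\xi,w\rangle/\langle\xi,H_a\rangle$, so $|\tau|\le m^5\|w\|$. Applying $P$ and (5.5) gives $\|\gamma\|=O(m^{11/2})\|w\|$. Then (5.4) gives $\|\alpha\|=O(m^{10})\|w\|$. This proves invertibility and the first bound in (5.2). For $w=H_b$, (5.5) gives $|\tau|\le3m^{-89/2}\le m^{-44}$. ■

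**Proof of Theorem 5.1.** Since $N\le m^2$, there is a matrix $G_0$ for which the conclusion of Lemma 5.2 holds for every $T^j$. Fix the resulting sets $J=J(j,a,b)$ and define
$$\phi^j_{ab}(G):=\Big(\big((GT^j)_{\mathcal A\cup J}\big)^{-1}(GT^j)_b\Big)_a.$$
If $\phi^j_{ab}(G)=0$, then the $\rho$ columns of $GT^j$ indexed by $(\mathcal A\setminus\{a\})\cup J\cup\{b\}$ are dependent. We shall select one function for each $j$ and find a common zero. The space of matrices $G$ carries the Frobenius inner product.

*Step 1: second derivatives.* On the ball $\|G-G_0\|_F\le m^{-12}$, the matrix $Q=(GT^j)_{\mathcal A\cup J}$ satisfies $\|Q^{-1}\|\le2m^{11}$. In particular, $G$ has rank $\rho$. The vector $h=(GT^j)_b$ satisfies $\|h\|\le4\sqrt m$. Along a line of unit speed we have $\|\dot Q\|,\|\dot h\|\le1$, and the second derivative of $Q^{-1}h$ is
$$2Q^{-1}\dot QQ^{-1}\dot QQ^{-1}h-2Q^{-1}\dot QQ^{-1}\dot h.$$
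Hence, for large $m$, the Hessian of each $\phi^j_{ab}$ has norm at most $m^{34}$ on this ball.

*Step 2: gradients for one matrix $T^j$.* Put $g^j_{ab}=\nabla\phi^j_{ab}(G_0)$ and $H=G_0T^j$. Given $\Gamma\in\mathbb R^{\mathcal A\times\mathcal B}$, let $D$ be the matrix with $D_{\mathcal B}=H_{\mathcal A}\Gamma$ and all other columns zero. Using the pseudoinverse, set $X=D(T^j)^\dagger$. Then $XT^j=D$ and
$$\|X\|_F\le\frac{3\sqrt m}{\theta}\|\Gamma\|_F\le m\|\Gamma\|_F.$$
Moving in the direction $X$ changes only the columns indexed by $\mathcal B$, so $\langle g^j_{ab},X\rangle=\Gamma_{ab}$. Taking the inner product of $\sum\Gamma_{ab}g^j_{ab}$ with $X$ yields
$$\Big\|\sum_{a,b}\Gamma_{ab}g^j_{ab}\Big\|_F\ge m^{-1}\|\Gamma\|_F.$$
Let $V$ be any subspace of dimension less than $N$. By (5.1), we can choose $\Gamma$ with $\|\Gamma\|_F=1$ for which this sum is orthogonal to $V$. Since $\sum|\Gamma_{ab}|\le m$, it follows that
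$$\max_{a,b}\operatorname{dist}_V(g^j_{ab})\ge m^{-2}. \tag{5.6}$$

*Step 3: selection.* For each $j$, choose one function $\phi^j$ among the $\phi^j_{ab}$, with gradient $g^j$ at $G_0$, so as to maximize the $N$-dimensional volume spanned by $g^1,\dots,g^N$. Successive applications of (5.6) show that this volume is positive. Each $g^j$ has distance at least $m^{-2}$ from the span of the others, since otherwise (5.6) would allow an exchange that increases the volume. The dual vectors $X^1,\dots,X^N$ in the span of the $g^j$ therefore satisfy
$$\langle g^i,X^j\rangle=\delta_{ij},\qquad\|X^j\|_F\le m^2.$$

*Step 4: correction.* For $t\in\mathbb R^N$ with $\|t\|_\infty\le m^{-42}$, put $G(t)=G_0+\sum_jt_jX^j$. Then $\|G(t)-G_0\|_F\le m^{-38}$. By (5.2), Step 1 and Taylor's formula,
$$|\phi^j(G(t))-t_j|\le m^{-44}+\tfrac12m^{34}m^{-76}\le m^{-42}.$$
Thus $t\mapsto(t_j-\phi^j(G(t)))_j$ maps this cube continuously into itself. By Brouwer's theorem it has a fixed point $t$, and $G(t)$ is the required matrix. ■

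We now return to constraint systems.

**Theorem 5.2** *For every $\epsilon>0$ there is $m_0$ such that, whenever $p\ge q$ and $m=p+q\ge m_0$,*
$$(1/4-\epsilon)m^2\le\nu(p,q)\le\lfloor m^2/4\rfloor+1.$$

**Proof.** The upper bound is Theorem 3.1. Fix $\theta\in(0,1/20)$, let $m$ be large, and put
$$r=\lfloor m/2\rfloor,\qquad\rho=p-r,\qquad n=\lfloor(1-2\theta)^2p\rfloor-\rho.$$
Then $n\ge r-5\theta m\ge2\theta m$. Let $N=\lfloor(\rho-\theta m)(n-\theta m)\rfloor$ if $\rho\ge2\theta m$, and let $N=0$ otherwise. In both cases $N\ge\rho r-4\theta m^2$.

We claim that any $N$ bases are obstructed by a single subspace $M\subseteq\mathbb R^p$ of dimension $r$. We may assume $N>0$. For each basis, $\sum_i(\pi e_i)(\pi e_i)^T=I_p$. Since $p\ge m/2$, Proposition 2.2 with parameter $1-2\theta$ selects $\rho+n$ of the vectors $\pi e_i$ that form a matrix with singular values in $[\theta,1]$. Apply Theorem 5.1 to these matrices, and put $M=\ker G$.

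For each basis there is now a set $I$, $|I|=\rho$, such that the vectors $\pi e_i$, $i\in I$, are independent and the square matrix $(G\pi e_i)_{i\in I}$ is singular. Let $\gamma$ and $\xi$ be nonzero right and left null vectors of this matrix, and put
$$v=\sum_{i\in I}\gamma_ie_i,\qquad\eta=(G^T\xi,0).$$
Then $0\ne\pi v\in M$ and $0\ne\eta\in M^\perp\times\{0\}$. Also $\langle\eta,e_i\rangle=0$ for $i\in I$, so $v$ and $\eta$ are $\mathcal E$-disjoint. This proves the claim.

By Lemma 4.2, no family of $N+rq$ bases is complete. Finally,
$$N+rq\ge r(m-r)-4\theta m^2=\lfloor m^2/4\rfloor-4\theta m^2,$$
and $\theta$ can be taken arbitrarily small. ■

## 6 Systems with a majority of inequalities

With few equalities, most coordinates of the multiplier must be nonnegative. We replace the linear equations (4.3) by a topological argument. Here $\mathbb R^r$ is identified with $\operatorname{span}\{f_1,\dots,f_r\}\subseteq\mathbb R^m$.

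**Lemma 6.1** *Let $N\ge1$ and $2N+1\le r<j\le m$. For any $N$ bases, there is $a\in\mathbb R^r_+$ such that each basis contains a vector that is orthogonal to $a+f_j$ but not to $\mathbb R^r$.*

**Proof.** Let $V=\mathbb R^r+\mathbb Rf_j$. Remove from each basis the vectors orthogonal to $V$, and call the remaining sets $\mathcal E^1,\dots,\mathcal E^N$. Parseval's identity on $V$ still holds for each of them. A remaining vector that is orthogonal to $a+f_j$ cannot be orthogonal to $\mathbb R^r$.

Suppose that the lemma fails. For every $\epsilon>0$, the functions
$$\psi_l(\alpha)=\prod_{e\in\mathcal E^l}|\langle\alpha+\epsilon f_j,e\rangle|,\qquad l=1,\dots,N,$$
then have no common zero on the simplex $\Delta\subseteq\mathbb R^r$, because such a zero would give $a=\alpha/\epsilon$.

Number the possible sign vectors by distinct positive integers. Where $\psi_l(\alpha)>0$, let $c_l(\alpha)$ be the number of the sign vector of $(\langle\alpha+\epsilon f_j,e\rangle)_{e\in\mathcal E^l}$. Elsewhere put $c_l(\alpha)=0$. The function $c_l$ is bounded, and it is locally constant where $\psi_l>0$. Hence the map
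$$\alpha\mapsto\frac{\big(\psi_l(\alpha),\,c_l(\alpha)\psi_l(\alpha)\big)_{l=1}^N}{\sum_l\psi_l(\alpha)}$$
is continuous. Its values lie in an affine hyperplane of $\mathbb R^{2N}$. By Proposition 2.4, it takes the same value at points $\alpha^\epsilon,\beta^\epsilon$ with disjoint supports. Thus, for some $l$, the vectors $\alpha^\epsilon+\epsilon f_j$ and $\beta^\epsilon+\epsilon f_j$ have the same nonzero signs against $\mathcal E^l$.

Choose a sequence $\epsilon\downarrow0$ along which $l$, these signs and the two supports are constant, and $\alpha^\epsilon\to\bar\alpha\in\Delta$. For one $\epsilon$ in the sequence, put $\zeta=\beta^\epsilon+\epsilon f_j$. The supports of $\bar\alpha$ and $\zeta$ are disjoint, so
$$0=\langle\bar\alpha,\zeta\rangle=\sum_{e\in\mathcal E^l}\langle\bar\alpha,e\rangle\langle\zeta,e\rangle.$$
Every term is nonnegative and every second factor is nonzero. Hence $\langle\bar\alpha,e\rangle=0$ for all $e\in\mathcal E^l$. This gives $\bar\alpha=0$, a contradiction. ■

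**Theorem 6.1** *Let $p\le q$, $m=p+q\ge6$ and $r=\lfloor m/2\rfloor$. Then*
$$\nu(p,q)\ge\Big\lfloor\frac{r-1}2\Big\rfloor(m-r-1)+1=\frac{m^2}8-O(m).$$

**Proof.** Let $N=\lfloor(r-1)/2\rfloor$ and $Z=\{r+2,\dots,m\}$, and note that $p\le r$. Given $N|Z|$ bases, assign $N$ of them to each $j\in Z$, and let $a^j\ge0$ be the vector from Lemma 6.1. For $u\in\mathbb R^r$, put
$$Au=\Big(u,\ -\sum_{i=1}^ru_i,\ (-\langle a^j,u\rangle)_{j\in Z}\Big).$$
If $Au\in K_Z$, then $u\le0$ and $\sum_iu_i\ge0$, so $u=0$. Lemma 4.1(i) therefore gives an error bound.

Take a basis assigned to $j$, and put $\eta=a^j+f_j$. Then $\eta\ge0$ and $A^*\eta=0$. Let $v=\pm e$, where $e$ is the basis vector supplied by Lemma 6.1, and let $u=(v_1,\dots,v_r)\ne0$. The vectors $v$ and $\eta$ are $\mathcal E$-disjoint. The vector $w=Au-v$ vanishes in its first $r$ coordinates, and $w_j=-\langle\eta,v\rangle=0$. Choose the sign of $v$ so that $w_{r+1}\le0$. Then $w\in K_Z$, and Lemma 4.1(ii) applies. ■

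For pure inequality systems, we have not closed the gap between the constants $1/8$ and $1/4$.

## 7 Nonsmooth and semidefinite constraints

The framework of [10] includes Lipschitz maps and semidefinite cones. Theorem 3.1 extends to neither. Recall that in finite dimensions $\partial^a$ is the limiting subdifferential.

**Proposition 7.1** *Let $m\ge2$, $\Lambda=\{0\}\subseteq\mathbb R^m$ and $\|e\|=1$. The system with $F(x)=(|x_1|-|x_2|)e$, $x\in\mathbb R^2$, is quasinormal at the origin in $\mathcal E$ if and only if $\mathcal E$ contains $e$ or $-e$. Consequently, no countable family of bases detects all Lipschitz equality systems that are quasinormal in some basis.*

**Proof.** For $\varphi(x)=|x_1|-|x_2|$, we have
$$\partial^a\varphi(0)=[-1,1]\times\{-1,1\},\qquad\partial^a(-\varphi)(0)=\{-1,1\}\times[-1,1].$$
If $e$ or $-e$ belongs to $\mathcal E$, then (1.4) forces $\eta$ to be a multiple of $e$. Neither set above contains zero, so (1.3) fails for $\eta\ne0$.

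Otherwise, after relabeling, $c_i=\langle e,e_i\rangle\ne0$ for $i=1,2$. Take $\eta=e_1/c_1+e_2/c_2$. The sum in (1.3) is $\partial^a\varphi(0)+\partial^a\varphi(0)$, which contains zero. Condition (1.4) holds with $x^k=(1/k,0)$, $y^k=0$ and $\eta^k=\eta$.

The last assertion follows because the unit sphere is uncountable. ■

In the final result, $\mathbb R^m$ is the space of symmetric $l\times l$ matrices with the Frobenius inner product. The result concerns the geometric form of the constraint, and not its reformulation through the largest eigenvalue.

**Proposition 7.2** *Let $l\ge2$, and let $\Lambda$ be the negative semidefinite cone. The system with $F(U)=-UU^T$, $U\in\mathbb R^{l\times l}$, has a local error bound at the origin but is quasinormal there in no basis. Hence no family is complete for $\Lambda$.*

**Proof.** Every point is feasible, so (1.2) holds. Also $\nabla F(0)=0$, so (1.3) holds for every $\eta$.

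Mutually orthogonal semidefinite matrices have mutually orthogonal ranges. Since $m=l(l+1)/2>l$, every basis $\mathcal E$ therefore contains an indefinite matrix $E$. Choose a unit vector $u$ with $u^TEu=0$ and $Eu\ne0$. Then $E$ and $\eta=uu^T$ are $\mathcal E$-disjoint.

Put $V_\epsilon=E+\epsilon^2\eta$ and $u_\epsilon=u-\epsilon Eu$. For small $\epsilon>0$,
$$u_\epsilon^TV_\epsilon u_\epsilon=-2\epsilon\|Eu\|^2+O(\epsilon^2)<0.$$
Let $P_\epsilon$ be the orthogonal projector onto $u_\epsilon^\perp$. By the Schur complement criterion, $s_\epsilon P_\epsilon-V_\epsilon$ is positive definite for sufficiently large $s_\epsilon>0$. With $t_\epsilon=\epsilon/(1+s_\epsilon)$, set
$$U_\epsilon=\big(t_\epsilon(s_\epsilon P_\epsilon-V_\epsilon)\big)^{1/2},\qquad y_\epsilon=-t_\epsilon s_\epsilon P_\epsilon\in\Lambda.$$
Then $(U_\epsilon,y_\epsilon)\to0$, and the normals $u_\epsilon u_\epsilon^T\in\mathcal N_\Lambda(y_\epsilon)$ converge to $\eta$. Finally, $F(U_\epsilon)-y_\epsilon=t_\epsilon(E+\epsilon^2\eta)$, which gives (1.4). ■

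## References

[1] R. Andreani, G. Haeser, R.W. Prado and L.D. Secchin, *Primal-dual global convergence of an augmented Lagrangian method under the error bound condition*, Optimization Online, 2025, revised July 2026.

[2] K. Bai, J.J. Ye and J. Zhang, *Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity*, SIAM Journal on Optimization, 29 (2019), 2625–2649.

[3] E.G. Bajmóczy and I. Bárány, *On a common generalization of Borsuk's and Radon's theorem*, Acta Mathematica Academiae Scientiarum Hungaricae, 34 (1979), 347–350.

[4] M. Benko, M. Červinka and T. Hoheisel, *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs*, arXiv:1906.08337.

[5] D.P. Bertsekas and A.E. Ozdaglar, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, Journal of Optimization Theory and Applications, 114 (2002), 287–343.

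[6] K.R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[8] A. Eremenko and A. Gabrielov, *Pole placement by static output feedback for generic linear systems*, SIAM Journal on Control and Optimization, 41 (2002), 303–312.

[9] M.A. Forbes and V. Guruswami, *Dimension expanders via rank condensers*, arXiv:1411.7455.

[10] L. Guo, J.J. Ye and J. Zhang, *Mathematical programs with geometric constraints in Banach spaces: enhanced optimality, exact penalty, and sensitivity*, SIAM Journal on Optimization, 23 (2013), 2295–2319. Our numbering follows the manuscript of June 2013.

[11] M.R. Hestenes, *Optimization Theory: The Finite Dimensional Case*, Wiley, New York, 1975.

[12] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, 49 (1952), 263–265.

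[13] N. Karmarkar, R.M. Karp, G.S. Lueker and A.M. Odlyzko, *Probabilistic analysis of optimum partitioning*, Journal of Applied Probability, 23 (1986), 626–645.

[14] Á.K. Matszangosz, *On the cohomology rings of real flag manifolds: Schubert cycles*, arXiv:1910.11149.

[15] L. Minchenko and A. Tarakanov, *On error bounds for quasinormal programs*, Journal of Optimization Theory and Applications, 148 (2011), 571–579.

[16] A. Sankar, D.A. Spielman and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM Journal on Matrix Analysis and Applications, 28 (2006), 446–476.

[17] D.A. Spielman and N. Srivastava, *An elementary proof of the restricted invertibility theorem*, Israel Journal of Mathematics, 190 (2012), 83–91.
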